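# Fictitious Play and the Limits of the Reduction Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monderer and Sela (1997) conjectured that a *fictitious play* process approaches equilibrium whenever it eventually stays in a sub-game with the *fictitious play property*. We show that adding one strictly dominated strategy can destroy this property, so the conjecture is false. We also find the sizes up to which it is true, when the property refers to all initial weights and all ways of breaking ties. For non-degenerate sub-games of size at most $M\times N$, it holds if and only if $\min(M,N)\le2$. For sub-games in general position, it holds if and only if $\min(M,N)\le2$ or $\max(M,N)\le4$. In the general position counterexample, convergence fails on an open set of initial beliefs, however ties are broken.

## 1. Introduction

Two players meet repeatedly in a finite game. In a *fictitious play* (*FP*) process (Brown (1951)), each of them starts with weights on the opponent's strategies, adds one unit for every observed action, and responds optimally to the resulting distribution. The game has the *FP property* if all such processes approach equilibrium.

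A natural first step in proving this property is to discard the strategies that are eventually unused. We say that the *reduction principle holds for a game $H$* if, in every two person game containing $H$ as a sub-game, every *FP* process that eventually stays in $H$ approaches equilibrium. Monderer and Sela (1997) stated the principle for non-degenerate $M\times N$ sub-games with $M+N\le4$. In their footnote 8 they conjectured that it holds for every sub-game with the *FP* property.

The conjecture is plausible because the probability assigned to the discarded strategies tends to zero like $1/t$. Nevertheless, it is true only for small sub-games:

1. **Non-degenerate sub-games.** The principle holds for all non-degenerate games with the *FP* property and of size at most $M\times N$ if and only if $\min(M,N)\le2$ (Theorems 4.1 and 5.1). The $3\times3$ counterexample uses the freedom to break ties.
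2. **Sub-games in general position.** Within this smaller class, the condition becomes $\min(M,N)\le2$ or $\max(M,N)\le4$ (Theorems 6.1 and 7.1). The $5\times3$ counterexample works on an open set of initial weights, under every tie-breaking rule.
3. **Continuous time.** The conjecture also fails for continuous fictitious play (*CFP*) with pure step paths, as Monderer and Sela define it. Moreover, our $5\times3$ game has the *FP* property but not the *CFP* property (Section 8).

Thus the bound $M+N\le4$ can be raised to $5$, or to $7$ in general position, and no further.

The $5\times3$ game is the main result. We add to it one strictly dominated column, which is never a best response. If the row player initially gives this column weight zero, every process approaches equilibrium. If he gives it positive weight, the beliefs can cycle for ever. The payoffs in this example satisfy special equalities, and we do not know whether the conjecture is true for almost every game.

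The *FP* property is known for zero-sum games (Robinson (1951)), for games with identical interests (Monderer and Shapley (1996)), and for non-degenerate $2\times n$ games (Berger (2005); see also Liang, Mohammadi and Zhang (2026)). Theorem 4.1 is a modest extension of Berger's theorem, and it rests on similar planar geometry. Viossat and Zapechelnyuk (2013, Appendix A.2) show that all solutions of the best-reply dynamics may approach equilibrium while a chain transitive set contains other points. This blocks a proof of the conjecture by general perturbation arguments, but it does not refute it. We know of no earlier counterexample.

Our constructions use several earlier ideas. Monderer and Sela (1996) and Daskalakis and Pan (2014) steer *FP* by breaking ties. Monderer and Sela (1997), inspired by Ellison and Fudenberg, add a row to the game of Shapley (1964). The study of a cycle through the lengths of its runs goes back to Shapley; see also Gaunersdorfer and Hofbauer (1995), Krishna and Sjöström (1998), and Biggar and Papadimitriou (2026). The accounting behind (7.5) is related to the payoff identities of Monderer, Samet and Sela (1997).

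## 2. Notation

A game is a pair of matrices $A=(a_{ij})$ and $B=(b_{ij})$, the payoffs of the row and column players. We write $A_i$ for row $i$ of $A$, $e_i$ for a unit vector, $|x|$ for the sum of the absolute values of the coordinates of $x$, and $g^+=\max(g,0)$.

A game is *non-degenerate* if each column of $A$, and each row of $B$, has distinct entries. It is in *general position* if, for each player and each $k\ge1$, the payoff vectors of any $k+1$ of his strategies against any $k$ strategies of the opponent are affinely independent in $\mathbb R^k$. The case $k=1$ is non-degeneracy. General position implies that no mixed strategy has more pure best responses than the size of its support.

An *FP process* starts from non-zero vectors of weights $x(0),y(0)\ge0$. At stage $t\ge0$ the *scores* are
$$u(t)=Ay(t),\qquad v(t)=B^{\mathsf T}x(t).$$
The players choose any row $i(t)$ and any column $j(t)$ of maximal score, and
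$$x(t+1)=x(t)+e_{i(t)},\qquad y(t+1)=y(t)+e_{j(t)}.$$
The process *approaches equilibrium* if every limit point of $(x/|x|,\,y/|y|)$ is a Nash equilibrium. It has the *pure start* $(i,j)$ if $x(0)=e_i$ and $y(0)=e_j$.

The *FP* property refers to all initial weights, not necessarily of equal totals, and to all ways of breaking ties. One could instead require convergence from pure starts only. Among our discrete time results, only Theorem 6.1 depends on this choice: in both counterexamples the sub-game converges from all weights, while the larger game fails from a pure start.

## 3. Biased Processes

A *biased process* is defined like an *FP* process, except that the initial weights may vanish and the scores are
$$u(t)=Ay(t)+c,\qquad v(t)=B^{\mathsf T}x(t)+d$$
for constant vectors $c$ and $d$. Such initial scores already appear in Robinson (1951).

<u>Lemma 3.1</u>: Suppose that an *FP* process in $G$ eventually stays in a sub-game $H$. Then its tail is a biased process in $H$. If the latter approaches equilibrium in $H$, the former approaches equilibrium in $G$.

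<u>Proof</u>: The weights outside $H$ are eventually constant, and they contribute constant vectors to the scores. The two processes have the same limit points. At all late stages each player has a best response in $G$ that belongs to $H$, so this is also true at each limit point. Such a point, if it is an equilibrium of $H$, is an equilibrium of $G$. ■

Two principles of Monderer and Sela (1997) carry over to biased processes in non-degenerate games. If the row player leaves row $i$ for row $i'$ after a play of $(i,j)$, then $u_{i'}-u_i$ has passed from a non-positive to a non-negative value. Hence $a_{i'j}>a_{ij}$, and likewise for the column player. This is the *improvement principle*. It implies the *stability principle*: a pure equilibrium, once played, is repeated for ever. Conversely, a profile that is repeated for ever is an equilibrium.

## 4. 2xn Sub-Games

<u>Theorem 4.1</u>: Every biased process in a non-degenerate $2\times n$ game approaches equilibrium. Hence the reduction principle holds for every non-degenerate game in which some player has at most two strategies.

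<u>Proof</u>: If only one row is eventually used, the column player settles on his best response to it, and the resulting profile is an equilibrium. So assume that $x_1,x_2\to\infty$. Put
$$r=x_1/x_2,\qquad z=u_1-u_2,\qquad a_j=a_{1j}-a_{2j}\ne0 .$$
Outside a finite set $Z\subset(0,\infty)$, the expression $b_{1j}r+b_{2j}$ has a unique maximizer $j(r)$. Let $a(r)=a_{j(r)}$. The slopes $b_{1j}$ are distinct, the intercepts $b_{2j}$ are distinct, and $d/x_2\to0$. Therefore, for each $\delta>0$, column $j(r)$ is played at all late stages at which $r$ is at distance at least $\delta$ from $Z$.

Call a maximal run of row 1 a *rise*, and a maximal run of row 2 a *fall*. The value of $z$ is bounded at the ends of runs, and the steps of $\log r$ tend to zero. By the improvement principle, the stage before a rise has $a_j>0$, and the stage before a fall has $a_j<0$. This gives:

(4.1) Let $I\subset(0,\infty)$ be a compact interval disjoint from $Z$. If $a<0$ on $I$, no late rise starts in $I$. If $a>0$ on $I$, no late fall starts in $I$.

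We first show that $r$ is bounded. Fix $R\ge1$ exceeding every point of $Z$ by at least 1, so that $a$ is constant on $[R,\infty)$. If this constant is positive, a late play of row 1 with $r\ge R$ would be a play of a pure equilibrium, which is impossible. If it is negative, late rises start below $R$. Each stage of a rise adds $1/x_2$ to $r$ and $a_j/x_2$ to $z/x_2$. Thus $z/x_2$ is bounded when $r$ passes $R$, and afterwards it decreases at a constant rate as a function of $r$. Since $z\ge0$ during a rise, $r$ is bounded. By symmetry, $1/r$ is eventually bounded.

Let $P(r)=\int_1^r a(s)\,ds$. Comparing sums with integrals gives, uniformly along late runs starting at $r_0$,

(4.2) $\quad z/x_2=P(r)-P(r_0)+o(1)$ in a rise, and $\ z/x_1=\int_r^{r_0}a(s)s^{-2}\,ds+o(1)$ in a fall.

Let $\Lambda$ be the upper limit of the absolute change of $\log r$ in a run. We claim that $\Lambda=0$. Otherwise, exchanging the rows if necessary, there are falls whose initial and final points converge to $\rho$ and $\lambda$, with $\log(\rho/\lambda)=\Lambda>0$. By (4.2),
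$$J(s)=-\int_s^\rho a(\xi)\xi^{-2}\,d\xi\ \ge0\qquad(\lambda\le s\le\rho).$$
The function $J$ is constant on no interval. Integration by parts yields
$$P(s)-P(\rho)=s^2J(s)+2\int_s^\rho \xi J(\xi)\,d\xi>0\qquad(\lambda\le s<\rho).$$

Choose $\delta>0$ such that $\rho-\delta>\lambda$ and $(\rho-\delta,\rho)$ misses $Z$. Then $a<0$ on this interval. By continuity we can choose $\lambda'<\lambda$, and then $\rho'\in(\rho-\delta,\rho)$, such that
$$P>P(\rho')\ \text{ on }[\lambda',\rho-\delta],\qquad \log(\rho'/\lambda')>\Lambda .$$
Infinitely many rises cross $\rho'$. Let $s$ be a limit point of their initial points. By (4.1), $s\le\rho-\delta$, and by (4.2), $P(s)\le P(\rho')$. Hence $s<\lambda'$, contrary to the definition of $\Lambda$.

It follows that $r$ converges. Otherwise some compact interval of positive length, disjoint from $Z$, would be crossed infinitely often in both directions. By (4.1), the late crossings in one direction would each lie within a single run, contrary to $\Lambda=0$.

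Every column used infinitely often is a best response to the limit of $x/|x|$. By (4.2), $z/t\to0$, so the row player is indifferent at every limit point. Every limit point is therefore an equilibrium. The last assertion follows from Lemma 3.1. ■

## 5. 3x3 Sub-Games

Let
$$G_1=\begin{bmatrix}(-4,-6)&(2,0)&(2,-1)&(1,-9)\\ (0,3)&(0,0)&(0,1)&(0,-9)\\ (4,3)&(-2,0)&(-2,-1)&(-4,-9)\end{bmatrix}.$$
This game is non-degenerate, and column 4 is strictly dominated. Let $H_1$ consist of the first three columns.

<u>Theorem 5.1</u>: $H_1$ has the *FP* property. In $G_1$, some *FP* process with pure start $(2,4)$ stays in $H_1$ and does not approach equilibrium.

<u>Proof</u>: In $H_1$ we have $u=(2z,0,-2z)$, where $z=-2y_1+y_2+y_3$. Row 2 can be played only when $z=0$. Each stage changes $z$ by an integer congruent to 1 modulo 3, so row 2 is played at most once in any three consecutive stages. Hence
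$$v_3-v_2=x_2-x_1-x_3\to-\infty .$$
The process eventually stays in a $3\times2$ sub-game, and Theorem 4.1 applies.

In $G_1$ we omit the score of column 4. Suppose that $u=(1,0,-4)$ and $v=(3,0,\gamma)$ with $\gamma\le2$. This holds at the start, with $\gamma=1$. The following block of three stages is possible:

| $u$ | $v$ | row | column |
|---|---|---|---|
| $(1,0,-4)$ | $(3,0,\gamma)$ | 1 | 1 |
| $(-3,0,0)$ | $(-3,0,\gamma-1)$ | 2 or 3, as we wish | the better of 2 and 3 |
| $(-1,0,-2)$ | $(0,0,\gamma)$ or $(0,0,\gamma-2)$ | 2 | the better of 2 and 3 |

After the block the scores have their original form, with $\gamma+1$ or $\gamma-1$ in place of $\gamma$, according to our choice in the middle stage. A block that takes $\gamma$ from 1 to 2 uses column 3.

Let $\gamma$ alternate between 1 and 2 until a block starts at a stage $t>0$ with $\gamma=1$ and $y_3(t)\ge t/7$. This must happen, since every two blocks contain a play of column 3. Now lower $\gamma$ in $t$ successive blocks. At stage $4t$,
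$$y_3\ge t/7,\qquad v_2-v_3=t-1 .$$
Raise $\gamma$ back to 1, and repeat indefinitely. At some limit point, column 3 has probability at least $1/28$ and earns $1/4$ less than column 2. This point is not an equilibrium. ■

Every strategy of $H_1$ is used infinitely often. So the conjecture fails even for the sub-game that remains when all eventually unused strategies are deleted.

## 6. 4x4 Sub-Games

In $H_1$, the payoff vector $A_2$ is the average of $A_1$ and $A_3$. A counterexample of that size must violate general position.

<u>Theorem 6.1</u>: The reduction principle holds for every $M\times N$ game $H$ in general position that has the *FP* property, provided that $M,N\le4$.

<u>Proof</u>: Take a process that eventually stays in $H$. By Theorem 4.1 we may assume that each player uses at least three strategies infinitely often. Regard its tail as a biased process in $H$, and choose $M-1$ columns that are used infinitely often. By general position, the equations
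$$(A_i-A_M)\hat y=c_i-c_M\qquad(i<M)$$
have a solution $\hat y$ supported on these columns. For large $t$, the vector $y(t)+\hat y$ is non-negative and non-zero, and $A(y(t)+\hat y)$ has the same maximizers as $u(t)$.

Construct $\hat x$ in the same way. From some stage on, $(x+\hat x,\,y+\hat y)$ is an *FP* process in $H$ with the same limit points as the biased process. The *FP* property and Lemma 3.1 complete the proof. ■

## 7. 5x3 Sub-Games

For $0<\varepsilon\le1/2$ and $L>1$, let
$$G_2=\begin{bmatrix}
(31,1)&(1,31)&(0,0)&(2,-1)\\
(0,0)&(31,1)&(1,31)&(0,-1)\\
(1,31)&(0,0)&(31,1)&(1,-1)\\
(31.04,\,1)&(0.91,\,31)&(-0.05,\,\varepsilon)&(-1,-1)\\
(31.12,\,100)&(0.82,\,0)&(-0.19,\,1)&(-L,-1)
\end{bmatrix}.$$
This game is non-degenerate, and column 4 is strictly dominated. Let $H_2=(A,B)$ consist of the first three columns. The first three rows of $H_2$ form a Shapley game, with the cycle

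(7.1) $\quad(1,1)\to(1,2)\to(2,2)\to(2,3)\to(3,3)\to(3,1)\to(1,1).$

<u>Theorem 7.1</u>: For every sufficiently small $\varepsilon>0$:

(a) $H_2$ is in general position and has the *FP* property.

(b) Let $\delta>0$, and let $L$ be sufficiently large in terms of $\varepsilon$ and $\delta$. Consider any *FP* process in $G_2$ with $|x(0)|,|y(0)|\le1/\delta$ and $y_4(0)\ge\delta$, whose first profile lies on (7.1). This process stays in $H_2$ and does not approach equilibrium.

With $\delta=1/2$, part (b) covers the pure start $(3,4)$ and all nearby initial weights, since the first profile is then $(1,1)$.

The idea is as follows. The linear forms
$$A_4-A_1=\tfrac1{100}(4,-9,-5),\qquad A_5-A_1=\tfrac1{100}(12,-18,-19)$$
both vanish at $Y=(81,16,36)$. This is the direction of a corner of the continuous time Shapley orbit, whose runs grow by the factor $3/2$. Integers cannot grow by this factor for ever, so a discrete process makes rounding errors, and these push it outwards.

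Each play of row 4 pushes the process slightly inwards, whereas a play of row 5 leads to the equilibrium $(5,1)$. In $H_2$ the two rows become attractive together, and row 4 is too weak to stop the drift. The dominated column handicaps row 5 by a constant. This leaves room for enough plays of row 4 to stop it.

### Circuits

Let $\Sigma$ consist of the six profiles in (7.1), together with $(4,1)$ and $(4,2)$. A *circuit* is a biased process in the first four rows of $H_2$ whose first profile is in $\Sigma$. Its *size* $D$ is the maximum of $|x(0)|,|y(0)|,|c|,|d|$.

By the improvement principle a circuit stays in $\Sigma$. If row 4 is read as row 1, it goes around (7.1) for ever. A *phase* is a maximal run of one profile under this reading. Each phase closes a score gap at a rate of at least 30 per stage, so a phase starting at stage $t$ has length $O(D+t+1)$.

The cone $\{y\ge0:(A_4-A_1)y\ge0\}$ is generated by $(1,0,0)$, $(9,4,0)$ and $(5,0,4)$. Both $A_1-A_2$ and $A_1-A_3$ are positive on these vectors. Hence, after a stage bounded in terms of $D$,

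(7.2) $\quad u_4\ge u_1$ implies $u_1>\max(u_2,u_3)+31$.

From then on, row 4 is played whenever $u_4>u_1$, and there are no direct moves between row 4 and rows 2 or 3.

Let phase 0 be the first $(1,1)$ phase that is preceded by six complete phases after that stage. Its starting stage is bounded in terms of $D$. Let $\tau_n$ be the length of phase $n$, and let $T_n$ be the first stage after it. At $T_n$ one player moves from a strategy $s$ to $s+1$ (mod 3). The *overshoot* $o_n\in[0,30]$ is the score of $s+1$ minus that of $s$ at this stage.

*Round* $m$ consists of phases $6m,\dots,6m+5$, and its *corner* is the stage $T_{6m}$. Let $\omega_m\le180$ be the sum of its six overshoots, and let $\kappa_m$ be its number of plays of row 4. At the corner, put
$$g_m=960\,(u_4-u_1),\qquad h_m=384\,(A_5-A_1)y .$$

<u>Lemma 7.2</u>: Every circuit has a limit point at which row 2 has positive probability and earns less than row 3.

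<u>Proof</u>: Let $z$ be the scores, at $T_n$, of the player who moves from $s$ to $s+1$. Follow each score difference from the most recent move between the two strategies concerned. Apart from terms in $\varepsilon$,
$$\begin{aligned}
z_{s+1}-z_s&=o_n,\\
z_s-z_{s-1}&=o_{n-2}+30\tau_{n-1}+\tau_n,\\
z_{s-1}-z_{s+1}&=o_{n-4}+30\tau_{n-3}+\tau_{n-2}+\tau_{n-1}-31\tau_n .
\end{aligned}$$
A play of row 4 differs from a play of row 1 only by adding $\varepsilon$ to $v_3$. For $n=6m$, this changes the last two lines by opposite amounts. For $n=6m+2$, it subtracts $\varepsilon\kappa_m$ from the last line. For other $n$ it has no effect. The left sides sum to zero, so for $n$ in round $m\ge0$,

(7.3) $\quad r_n:=30\tau_n-31\tau_{n-1}-\tau_{n-2}-30\tau_{n-3}=o_n+o_{n-2}+o_{n-4}-\varepsilon\kappa_m\mathbf 1_{\{n=6m+2\}}.$

When $n=6m+2$ we have $\varepsilon\kappa_m\le(\tau_{n-1}+\tau_{n-2})/2$. Therefore, for all large $n$,
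$$30.5\,\tau_{n-1}\le30\,\tau_n\le62\,\tau_{n-1}+90 .$$
So $\tau_n/T_n$ and $\tau_{n-1}/T_n$ are bounded away from zero. At the end of a $(3,3)$ phase, $x_2\ge\tau_{n-1}$ and $u_3-u_2\ge30\tau_n$. Take a limit point along these stages. ■

<u>Lemma 7.3</u>: There is a constant $C\ge1$, independent of $\varepsilon$, with the following property. For every circuit there are numbers $F_m$, $E_m\ge0$, $\alpha$ and $\beta$ such that, for $m\ge0$,

(7.4) $\quad E_m=\tfrac12E_{m-1}+\omega_m+\varepsilon\kappa_m$,

(7.5) $\quad F_{m+1}=F_m+3\omega_m-\varepsilon\kappa_m$,

(7.6) $\quad|g_m-F_m-\alpha|\le CE_m$ and $|h_m-F_m-\beta|\le CE_m$,

(7.7) $\quad\kappa_m=0$ if $g_m<0$, and $g_m/100\le\kappa_m\le g_m+1$ if $g_m\ge0$.

Moreover, $E_m\ge1/2$ infinitely often. The numbers $E_{-1},F_0,\alpha,\beta$ are bounded in terms of $D$, and $\alpha=\beta=0$ when $c=0$.

<u>Proof</u>: Put $\sigma_n=2\tau_n-3\tau_{n-1}$ and $S_n=15\tau_n+7\tau_{n-1}+10\tau_{n-2}$. Then

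(7.8) $\quad r_n=2S_n-3S_{n-1}=15\sigma_n+7\sigma_{n-1}+10\sigma_{n-2}.$

Let $\zeta_m=\omega_m+\varepsilon\kappa_m$ and $E_{-1}=\zeta_{-1}+|\sigma_{-1}|+|\sigma_{-2}|$, and define $E_m$ by (7.4). By (7.3), for $n$ in round $m$,
$$|r_n|\le \zeta_m+\zeta_{m-1}\le2E_m .$$
The positive integers $S_n$ cannot satisfy $2S_n=3S_{n-1}$ for all large $n$. So the integer $r_n$ is non-zero infinitely often, and $E_m\ge1/2$ infinitely often.

The roots of $15X^2+7X+10$ are distinct and have modulus $\mu=\sqrt{2/3}$. Solving (7.8) for $\sigma_n$ gives
$$\sigma_n=O\Big(\mu^n(|\sigma_{-1}|+|\sigma_{-2}|)+\sum_{k=0}^n\mu^{n-k}|r_k|\Big).$$
Here and below in this proof, the implied constants are absolute. Since $\mu^6<1/2$, and $|r_k|\le\zeta_l+\zeta_{l-1}$ in round $l$, both $\sigma_{6m}$ and $\sigma_{6m-1}$ are $O(E_m)$.

For a stage $t$ in a phase of type $(i,j)$, define
$$F(t)=(3u_i-u_1-u_2-u_3)+(3v_j-v_1-v_2-v_3)-32|y| .$$
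On (7.1) we have $a_{ij}+b_{ij}=32$. In the Shapley game, each column of $A$ and each row of $B$ also sums to 32. Thus, with $(i,j)$ held fixed, a stage leaves $F$ unchanged unless row 4 is played, in which case it subtracts $\varepsilon$. The change of $(i,j)$ at $T_n$ adds $3o_n$. Hence $F_m=F(T_{6m-1})$ satisfies (7.5).

Now let $n=6m$ and $\lambda=\tau_n/9$. The bounds on $\sigma_n$ and $\sigma_{n-1}$ give $\tau_{n-1}=6\lambda+O(E_m)$ and $\tau_{n-2}=4\lambda+O(E_m)$. At the corner, writing $\approx$ for equality up to $O(E_m)$,
$$\begin{aligned}
u_1-u_3&\approx30\tau_n=270\lambda,& v_2-v_1&\approx0,\\
u_3-u_2&\approx30\tau_{n-2}+\tau_{n-1}+\tau_n\approx135\lambda,\qquad& v_1-v_3&\approx30\tau_{n-1}+\tau_n\approx189\lambda .
\end{aligned}$$
Substituting in $F(T_n)\approx F_m$, we get $|y|\approx27\lambda-F_m/32$.

The three linear forms $A_1-A_3$, $A_3-A_2$ and $y_1+y_2+y_3$ are independent. Their values are $(1330,665,133)$ at $Y$, and $(0,0,3)$ at $(1,1,1)$. Consequently,
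$$y(T_n)\approx\frac{27\lambda}{133}\,Y-\frac{F_m}{96}\,(1,1,1)+w,$$
where $w$ is a fixed linear function of $c$. Applying $A_4-A_1$ and $A_5-A_1$, both of which vanish at $Y$, gives (7.6) with $\alpha$ and $\beta$ linear in $c$.

Finally, $960(u_4-u_1)$ rises by $38.4$ with each play of column 1, and falls by $86.4$ with each play of column 2. Row 4 is used only in the two phases adjacent to the corner, and only when this quantity is non-negative. So $\kappa_m=0$ if $g_m<0$, and otherwise
$$\kappa_m\le g_m/38.4+g_m/86.4+1\le g_m+1.$$
By (7.2), the profile $(4,2)$ is played from the corner on as long as the quantity is positive. Hence $\kappa_m\ge g_m/86.4$. This proves (7.7). ■

From now on we assume that $\varepsilon\le10^{-6}C^{-2}$.

### Non-convergence in $G_2$

<u>Proof of Theorem 7.1(b)</u>: Consider a circuit of size at most $D$, and put $f_m=F_m+\alpha$. By (7.6) and (7.7), $\kappa_m\le f_m^++CE_m+1$. Since $\varepsilon C\le1/4$, (7.4) gives
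$$E_m\le\tfrac23E_{m-1}+242+\tfrac43\varepsilon f_m^+ .$$
We claim that, for $R$ sufficiently large in terms of $\varepsilon$ and $D$,
$$f_m\le R,\qquad E_{m-1}\le\frac R{4C}\qquad(m\ge0).$$
This is true for $m=0$. If it is true for $m$, then
$$E_m\le\frac R{6C}+242+\frac R{24C}\le\frac R{4C}.$$
If $f_m\le R/2$, then $f_{m+1}\le R/2+540\le R$. If $f_m>R/2$, then $g_m\ge R/4$. In this case $\varepsilon\kappa_m\ge\varepsilon R/400\ge540$, and (7.5) gives $f_{m+1}\le f_m$. The claim follows by induction.

By (7.6), $h_m$ is bounded above. The quantity $(A_5-A_1)y$ increases only under column 1, and runs of column 1 end at corners. Hence there is $R'=R'(\varepsilon,D)$ such that

(7.9) $\quad(A_5-A_1)y(t)\le R'$ at every stage of every circuit of size at most $D$.

Now take a process as in (b). Column 4 is never played. Until the first play of row 5, the process is an initial segment of a circuit with biases
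$$c=y_4(0)\,(2,0,1,-1),\qquad d=x_5(0)\,(100,0,1).$$
Its size is bounded in terms of $\delta$, independently of $L$. At a first play of row 5, (7.9) would give $u_5-u_1\le R'-\delta L$, which is negative for large $L$. So row 5 is never played. The process is a circuit, and by Lemma 7.2 it does not approach equilibrium. ■

### Convergence in $H_2$

<u>Proof of Theorem 7.1(a)</u>: We first check general position. Non-degeneracy is immediate. Subtracting the third entry from the first two in each row of $B$ gives
$$(1,31),\quad(-31,-30),\quad(30,-1),\quad(1-\varepsilon,31-\varepsilon),\quad(99,-1).$$
No two of these are proportional, as required.

For $A$, put $D_i=A_i-A_1$. Then
$$\begin{aligned}
D_2\times D_3&=(931,931,931),&10^4D_4\times D_5&=(81,16,36),\\
100D_2\times D_4&=(-141,-151,159),\qquad&100D_2\times D_5&=(-552,-577,198),\\
100D_3\times D_4&=(284,-26,274),&100D_3\times D_5&=(577,-198,552).
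\end{aligned}$$
The determinants for three rows $i,j,k$ are the coordinates of $D_i\times D_j+D_j\times D_k+D_k\times D_i$, and none is zero. The five determinants for four rows have absolute values $93.1$, $232.75$, $0.1995$, $0.133$ and $139.5835$.

Now take any *FP* process in $H_2$. If it visits the equilibrium $(5,1)$, we are done by the stability principle. Suppose that it does not. There are three cases.

<u>Case 1</u>: *The process never enters $\Sigma$.*

Column 1 is then played only with row 2, and so only when $31y_1\le30y_2+y_3$. Hence $y_1\le y_2+y_3+O(1)$ at all stages. It follows that $u_4-u_1$ and $u_5-u_1$ tend to $-\infty$. Eventually only $(2,1)$, $(3,2)$ and $(1,3)$ are played.

The difference $u_2-u_1$ now decreases only when $(2,1)$ is played, and at such a stage it is non-negative. So it is bounded below, and by symmetry so are $u_3-u_2$ and $u_1-u_3$. The three differences sum to zero, so they are bounded. The same argument applies to $v_1-v_3$, $v_2-v_1$ and $v_3-v_2$.

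At every limit point, therefore, all columns are best responses, and so are rows 1, 2 and 3. The process approaches equilibrium.

<u>Case 2</u>: *The process enters $\Sigma$ and later leaves it.*

By the improvement principle, it moves from $(1,1)$ or $(4,1)$ to $(5,2)$, say at stage $t$. At this stage column 1 trails by at most 31. After the play of row 5 it leads by at least 68. One stage reduces this lead by at most 31, so column 1 is played at stages $t+1$, $t+2$ and $t+3$.

Against the columns $2,1,1$ of stages $t,t+1,t+2$, the five rows earn $63$, $31$, $2$, $62.99$ and $63.06$. Row 5 had a maximal score at stage $t$, so it is the unique best response at stage $t+3$. Thus $(5,1)$ is played, contrary to our assumption.

<u>Case 3</u>: *The process enters $\Sigma$ and stays there.*

Its tail is a circuit with $c=0$, so $\alpha=\beta=0$. At each corner $u_5\le\max(u_1,u_4)$, that is, $h_m\le0.4\,g_m^+$. Since $|g_m-h_m|\le2CE_m$, we obtain $g_m\le4CE_m$. By (7.6) and (7.7),

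(7.10) $\quad F_m\le5CE_m,\qquad\kappa_m\le4CE_m+1,\qquad F_m\ge-CE_m$ whenever $\kappa_m>0$.

In particular $\varepsilon\kappa_m\le E_m/8+1$, and (7.4) gives $E_m\le\frac47E_{m-1}+207$. Discarding finitely many rounds, we may assume that $E_m\le500$. Then
$$\varepsilon\kappa_m\le\eta:=2001\,C\varepsilon,\qquad C\eta<1/100 .$$

Put $W_m=F_{m+1}-\frac32E_m$. By (7.10) this sequence is bounded above. By (7.4) and (7.5),

(7.11) $\quad W_m-W_{m-1}=\tfrac32E_m-4\varepsilon\kappa_m .$

Suppose that $W_m<W_{m-1}$. Then $\kappa_m>0$ and $E_m<3\eta$. Hence $E_{m-1}<6\eta$, and (7.10) gives $|F_m|\le15C\eta$. The decrease is at most $4\eta$, so both $W_{m-1}$ and $W_m$ lie in
$$I=[-30C\eta,\ 30C\eta].$$
Thus every decrease of $W$ takes place inside $I$, an interval of length less than $0.6$.

On the other hand, $E_m\ge1/2$ infinitely often. By (7.11), $W$ increases infinitely often by at least $3/4-4\eta>0.7$. It cannot therefore remain below $I$. Once it has reached or passed the lower end of $I$, it never falls below that end, and the next such increase leaves it above $I$. From then on it never decreases, and so it tends to infinity. This contradiction excludes Case 3. ■

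## 8. Continuous Fictitious Play

In a *CFP* process the weights satisfy $\dot x=e_{i(t)}$ and $\dot y=e_{j(t)}$. Following Monderer and Sela (1997), the path $(i(t),j(t))$ is a right continuous step function of pure best responses, with finitely many jumps in each bounded interval.

<u>Proposition 8.1</u>: $H_2$ does not have the *CFP* property.

<u>Proof</u>: In the Shapley game formed by the first three rows, start from $x=(55,24,54)$ and $y=Y$. Play $(1,2)$ for time $66.5$, and then $(2,2)$ for time $99.75$. At the three endpoints the scores are

| $u$ | $v$ |
|---|---|
| $(2527,\ 532,\ 1197)$ | $(1729,\ 1729,\ 798)$ |
| $(2593.5,\ 2593.5,\ 1197)$ | $(1795.5,\ 3790.5,\ 798)$ |
| $(2693.25,\ 5685.75,\ 1197)$ | $(1795.5,\ 3890.25,\ 3890.25)$ |

So both players use best responses throughout. The final weights are $\frac94(54,55,24)$ and $\frac94(36,81,16)$, a multiple of a cyclic shift of the initial ones. By symmetry the process continues in this way for ever. It returns infinitely often to its initial beliefs, which are not an equilibrium.

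The vector $y$ stays in the cone generated by the cyclic shifts of $Y$. On this cone rows 4 and 5 never beat row 1. Hence this is also a *CFP* process in $H_2$. ■

<u>Proposition 8.2</u>: There is a non-degenerate game with the *CFP* property that loses this property when one strictly dominated column is added.

<u>Proof</u>: Let $(a_{ij},b_{ij})$ be the same Shapley game. Define a game with rows $(i,s)$, $s\in\{\pm1,\pm2\}$, and columns $(j,r)$, $r=\pm1$. The row player gets $a_{ij}+Ksr$. The column player gets $b_{ij}-Ksr$ if $|s|=1$, and $j-Ksr$ if $|s|=2$. For large $K$ the game is non-degenerate. Put
$$z=\sum r\,y_{(j,r)},\qquad w=\sum s\,x_{(i,s)} .$$
In a *CFP* process, $s$ maximizes $sz$ and $r$ maximizes $-rw$. Since $\dot z=r$ and $\dot w=s$, neither $z$ nor $w$ vanishes on an interval. Hence $s=2\operatorname{sgn}z$ and $r=-\operatorname{sgn}w$ almost everywhere, and $2|z|+|w|$ is constant.

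As $|s|=2$ throughout, eventually $j=3$, and then eventually $i=3$. At every limit point the means of $s$ and $r$ are zero. Every limit point is therefore an equilibrium.

Add a strictly dominated column that pays the row player as column $(1,1)$ does, less a penalty $L$ when $|s|=2$. Count it as a copy of $(1,1)$ in the definition of $z$. Give the rows $(i,1)$ the initial weights $55,24,54$. Give the new column weight 81, and give the columns $(2,1)$ and $(3,1)$ weights 16 and 36.

Let $(i,j)$ follow the process of Proposition 8.1. Let $(s,r)$ follow the periodic step path with $s=\operatorname{sgn}z$ and $r=-\operatorname{sgn}w$ between jumps, along which $|z|+|w|=266$. A deviation to $|s|=2$ gains at most $266K$ in score and loses $81L$. For large $L$ this is therefore a *CFP* process. It stays in the original game and, like its $(i,j)$ component, does not approach equilibrium. ■

## 9. References

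**Berger, U.** (2005). "Fictitious Play in 2×n Games". *Journal of Economic Theory*, 120, 139–154.

**Biggar, O., and Papadimitriou, C.** (2026). "Computing Stable Limit Cycles of Learning in Games". arXiv:2602.11315.

**Brown, G. W.** (1951). "Iterative Solution of Games by Fictitious Play". In *Activity Analysis of Production and Allocation*, Wiley, New York.

**Daskalakis, C., and Pan, Q.** (2014). "A Counter-Example to Karlin's Strong Conjecture for Fictitious Play". arXiv:1412.4840.

**Gaunersdorfer, A., and Hofbauer, J.** (1995). "Fictitious Play, Shapley Polygons, and the Replicator Equation". *Games and Economic Behavior*, 11, 279–303.

**Krishna, V., and Sjöström, T.** (1998). "On the Convergence of Fictitious Play". *Mathematics of Operations Research*, 23, 479–511.

**Liang, H., Mohammadi, S., and Zhang, K.** (2026). "Fictitious Play When Agents Are Not Expected-Utility Maximizers: A Geometric Analysis in 2-Action Games". arXiv:2611.17286.

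**Monderer, D., Samet, D., and Sela, A.** (1997). "Belief Affirming in Learning Processes". *Journal of Economic Theory*, 73, 438–452.

**Monderer, D., and Sela, A.** (1996). "A 2×2 Game without the Fictitious Play Property". *Games and Economic Behavior*, 14, 144–148.

**Monderer, D., and Sela, A.** (1997). "Fictitious Play and No-Cycling Conditions". Discussion paper, University of Mannheim.

**Monderer, D., and Shapley, L. S.** (1996). "Fictitious Play Property for Games with Identical Interests". *Journal of Economic Theory*, 68, 258–265.

**Robinson, J.** (1951). "An Iterative Method of Solving a Game". *Annals of Mathematics*, 54, 296–301.

**Shapley, L. S.** (1964). "Some Topics in Two-Person Games". In *Advances in Game Theory*, 1–28, Princeton University Press.

**Viossat, Y., and Zapechelnyuk, A.** (2013). "No-regret Dynamics and Fictitious Play". *Journal of Economic Theory*, 148, 825–842. arXiv:1207.0660.
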